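# Counting Subsequences of Bounded Norm by Their Last Itemset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact sampling of sequential patterns with a norm-based utility rests on a theorem of Diop, Diop, Giacometti, Li and Soulet, which counts the distinct subsequences of bounded norm in a sequence of itemsets. Their proof generates subsequences with repetitions, covers the repeated ones by overlapping sets, and computes all intersections of these sets. In this paper, we prove the same formula, for all sequences and all norm bounds, without any of these operations. We sort the subsequences by their last itemset, as is classically done with the last letter of a word. The classes are disjoint and each is counted by one prefix. A single pairing of terms then shows that the alternating sum in the theorem is this count in expanded form. The argument also proves the companion formula for common subsequences and the exactness of two-step sampling for non-negative utilities of positive total weight.

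**Keywords:** Pattern Sampling, Sequential Data, Subsequence Counting

## 1. Introduction

Sequential pattern mining [1] looks for the subsequences shared by many sequences of a dataset. As these are often too numerous to list, pattern sampling [2, 3] draws a few of them with a probability proportional to their interest. Diop et al. [4, 5] brought this approach to sequences with NUSSampling, which weights the frequency of a pattern by a function of its norm, i.e., its number of items. To be exact, this method must know how many *distinct* subsequences of each norm a sequence contains. The main theorem of [5], its Theorem 1, provides this number recursively.

The obstacle is repetition. For instance, $\langle a\rangle$ occurs twice in $\langle(ab)(ac)\rangle$ and must be counted once. In [5], repetitions are grouped by the position where they occur. A subsequence may fall into several groups, so the overlaps have to be determined. Yet a non-empty subsequence has only one last itemset, however often it occurs. If we group by this itemset, there are no overlaps to determine.

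Our contributions are as follows:

- We give a short, self-contained proof of Theorem 1 of [5], with its statement unchanged. The proof counts one partition and pairs off the terms of one sum.
- We show that the alternating correction term of this theorem reduces to one non-negative term per non-empty subset of the appended itemset.
- We deduce from the same two steps the exactness of two-step sampling, for non-negative utilities of positive total weight. We also deduce the formula for common subsequences, stated without proof as Theorem 2 of [5].

Section 2 reviews earlier work and Section 3 fixes the notation. The proof is in Section 4. Section 5 compares it with that of [5] and extends it to two sequences, and Section 6 concludes.

## 2. Related Work

### 2.1. Subsequences of words

For words, i.e., sequences of single items, counting distinct subsequences is a classical subject [6]. Elzinga, Rahmann and Wang [7] give dynamic programs for distinct and common subsequences. The standard device is to match the last letter of a subsequence with the last occurrence of that letter in the word. Vatter [8] recently used the mirror decomposition, by first letter, to shorten the proof of Chase's log-concavity theorem [6]. Our Property 1 is this known device, with each non-empty itemset treated as a letter.

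### 2.2. Subsequences of sequences of itemsets

Egho et al. [9] introduced position sets and an inclusion-exclusion formula for sequences of itemsets, with no bound on the norm. Diop et al. [4, 5] added the bound and combined the count with the two-step procedure of Boley et al. [3]. Norm-based sampling was later carried over to data streams [10].

The closest earlier proof, and the simplest that we know of, is the one in [5]. It already considers the last position containing a given itemset and checks that this position belongs to the position set. We reuse this check. The cancellation in our Property 2 is the classical maximum-minimums identity [11], which we prove by the usual sign-reversing pairing [12, Section 2.6]. What we add is the observation that these elementary facts give the whole theorem.

## 3. Problem Statement

### 3.1. Basic definitions

We follow the notation of [5]. Fix a finite set $\mathcal I$ of items. A *sequence* is a finite list $s=\langle s[1]\dots s[n]\rangle$ of non-empty subsets of $\mathcal I$, called itemsets. Its size is $|s|=n$ and its *norm* is $\|s\|=\sum_i|s[i]|$. We write $s^i$ for the prefix made of its first $i$ itemsets, and $s\circ Y$ for $s$ followed by the itemset $Y$. For a non-empty set $K$ of positions, $s[K]=\bigcap_{i\in K}s[i]$.

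**Definition 1 (Subsequence).** We write $t\sqsubseteq s$ when there are positions $i_1<\dots<i_{|t|}$ of $s$ with $t[r]\subseteq s[i_r]$ for every $r$. The set of all such $t$, including the empty sequence $\langle\rangle$, is $\phi(s)$. The number of its elements of norm at most $j$ is $\Phi_{\le j}(s)$, and the number of those of norm exactly $\ell$ is $\Phi_\ell(s)$.

These numbers are $0$ for a negative index. We allow $j=\infty$, with $\infty-k=\infty$, and we set $\binom nk=0$ for $k>n$.

**Definition 2 (Position set [9]).** $L(s,Y)$ consists of the positions $i$ of $s$ such that $s[i]\cap Y$ is non-empty and is not contained in $s[i']\cap Y$ for any later position $i'$.

We need one further piece of notation.

**Definition 3 (Quotient).** Let $Z$ be a non-empty itemset. If $p$ is the last position with $Z\subseteq s[p]$, we set $s/Z=s^{p-1}$. If no itemset of $s$ contains $Z$, we set $s/Z=\bot$. The symbol $\bot$ has no subsequence: $\phi(\bot)=\emptyset$, and every count involving $\bot$ is $0$.

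**Example 1.** Our running example is $s=\langle(ab)(ac)\rangle$ with $Y=(abc)$, for which $L(s,Y)=\{1,2\}$. We have $s/a=s/c=s/(ac)=\langle(ab)\rangle$, $s/b=s/(ab)=\langle\rangle$ and $s/(bc)=s/(abc)=\bot$.

### 3.2. Problem of counting with a maximum norm

Given $s$, $Y$ and $j$, the problem is to express $\Phi_{\le j}(s\circ Y)$ through the counts of the prefixes of $s$. Its purpose is to sample from a dataset $\mathcal S$, a finite multiset of sequences. A pattern $t$ should be drawn proportionally to $\mathit{freq}(t,\mathcal S)\,f(\|t\|)$, where $\mathit{freq}(t,\mathcal S)$ counts the $s\in\mathcal S$ with $t\sqsubseteq s$, and $f:\mathbb N\to\mathbb R_{\ge0}$ is the utility.

## 4. Counting by the Last Itemset

### 4.1. Overview of the proof

The first property below counts the subsequences that end with a given itemset $Z$. The second rewrites this count as an alternating sum. The theorem follows by summing over $Z$.

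**Property 1 (Last itemset).** *For all sequences $s,t$ and every non-empty itemset $Z$, we have $t\circ Z\in\phi(s)$ if and only if $t\in\phi(s/Z)$.*

*Proof.* By Definition 1, $t\circ Z\sqsubseteq s$ means that $Z\subseteq s[i]$ and $t\sqsubseteq s^{i-1}$ for some $i$. If some $i$ works, so does the last position containing $Z$, because the prefix can only get longer. □

Every subsequence other than $\langle\rangle$ has exactly one last itemset. Hence, for $j\ge0$,

$$\Phi_{\le j}(s)=1+\sum_{Z\ne\emptyset}\Phi_{\le j-|Z|}(s/Z).\tag{1}$$

**Property 2 (Cancellation).** *Let $\emptyset\ne Z\subseteq Y$, and let $g$ be any real function on the prefixes of $s$, with $g(\bot)=0$. Then*

$$g(s/Z)=\sum_{\substack{\emptyset\ne K\subseteq L(s,Y)\\ Z\subseteq s[K]}}(-1)^{|K|+1}\,g\big(s^{\min K-1}\big).$$

*Proof.* If no itemset of $s$ contains $Z$, both sides are $0$. Otherwise, let $p$ be the last position containing $Z$. Then $p\in L(s,Y)$, since $s[p]\cap Y$ contains $Z$ and no later itemset does. Every $K$ in the sum lies in $[1..p]$. So adding or removing $p$ pairs off the sets $K\ne\{p\}$, and paired sets have the same minimum and opposite signs. Only $K=\{p\}$ remains, and it contributes $g(s^{p-1})=g(s/Z)$. □

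### 4.2. Number of distinct subsequences

**Theorem 1 (Subsequence number with a maximum norm [5]).** *For every sequence $s$, every non-empty itemset $Y$ and every $j\in\mathbb N\cup\{\infty\}$,*

$$\Phi_{\le j}(s\circ Y)=\sum_{k=0}^{j}\Phi_{\le j-k}(s)\binom{|Y|}{k}-R_{\le j}(s,Y),$$

*where*

$$R_{\le j}(s,Y)=\sum_{\emptyset\ne K\subseteq L(s,Y)}(-1)^{|K|+1}\sum_{k=1}^{j}\Phi_{\le j-k}\big(s^{\min K-1}\big)\binom{|s[K]\cap Y|}{k}.$$

*Proof.* The quotient $(s\circ Y)/Z$ equals $s$ if $Z\subseteq Y$, and $s/Z$ otherwise. Subtracting (1) for $s$ from (1) for $s\circ Y$ therefore gives

$$\Phi_{\le j}(s\circ Y)=\Phi_{\le j}(s)+\sum_{\emptyset\ne Z\subseteq Y}\Big(\Phi_{\le j-|Z|}(s)-\Phi_{\le j-|Z|}(s/Z)\Big).\tag{2}$$

Grouped by $k=|Z|$, the added terms form the first sum of the theorem, with $\Phi_{\le j}(s)$ as the term $k=0$. By Property 2 with $g=\Phi_{\le j-|Z|}$, the subtracted terms total

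$$\sum_{\emptyset\ne K\subseteq L(s,Y)}(-1)^{|K|+1}\sum_{\emptyset\ne Z\subseteq s[K]\cap Y}\Phi_{\le j-|Z|}\big(s^{\min K-1}\big).$$

Grouped by $k=|Z|$, this is $R_{\le j}(s,Y)$. □

The case $j=\infty$ is the formula of [9]. The proof also shows that the correction term can be written without signs or position sets:

$$R_{\le j}(s,Y)=\sum_{\emptyset\ne Z\subseteq Y}\Phi_{\le j-|Z|}(s/Z).\tag{3}$$

**Example 2.** Take $j=2$ in Example 1. The itemsets $a$, $b$, $c$, $(ab)$ and $(ac)$ contribute $3+1+3+1+1=9$ to (3). In the alternating form, the sets $\{1\}$, $\{2\}$ and $\{1,2\}$ contribute $3+7-1=9$. The difference between the two calculations lies in $Z=a$, whose terms for $K=\{1\}$ and $K=\{1,2\}$ cancel. As $\Phi_{\le2}(s)=10$ and $\Phi_{\le1}(s)=4$, we obtain $\Phi_{\le2}(s\circ Y)=10+4\cdot3+1\cdot3-9=16$.

### 4.3. Exact sampling

The counts $\Phi_\ell=\Phi_{\le\ell}-\Phi_{\le\ell-1}$ are the weights needed by NUSSampling. Let $W=\sum_{s\in\mathcal S}\sum_\ell\Phi_\ell(s)f(\ell)$. Its two steps amount to the following:

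1. Draw a sequence $s$ of $\mathcal S$ and a norm $\ell$ with probability $\Phi_\ell(s)f(\ell)/W$.
2. Return a uniformly drawn subsequence of $s$ of norm $\ell$.

In [5], the second step is carried out by rejection. Property 1 lets us use the standard recursive method [13] instead. If $\ell=0$, return $\langle\rangle$. Otherwise, choose a non-empty $Z$ with probability $\Phi_{\ell-|Z|}(s/Z)/\Phi_\ell(s)$, recursively draw $t$ of norm $\ell-|Z|$ from $s/Z$, and return $t\circ Z$.

**Property 3 (Soundness).** *The recursive draw is uniform whenever $\Phi_\ell(s)>0$. If $f\ge0$ and $W>0$, the two steps return each pattern $t$ with probability $\mathit{freq}(t,\mathcal S)f(\|t\|)/W$, whichever uniform draw is used in the second step.*

*Proof.* The draw is uniform for $\ell=0$. For $\ell>0$, Property 1 shows that the probabilities of the itemsets $Z$ sum to $1$. By induction on $\ell$, each subsequence $t\circ Z$ of norm $\ell$ is then returned with probability

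$$\frac{\Phi_{\ell-|Z|}(s/Z)}{\Phi_\ell(s)}\cdot\frac1{\Phi_{\ell-|Z|}(s/Z)}=\frac1{\Phi_\ell(s)}.$$

The rest is the usual two-step calculation [3, 5]. For a pattern $t$ of norm $\ell$, each $s\in\mathcal S$ with $t\sqsubseteq s$ contributes $\frac{\Phi_\ell(s)f(\ell)}{W}\cdot\frac1{\Phi_\ell(s)}=\frac{f(\ell)}W$ to the probability of $t$, and the other sequences contribute $0$. □

## 5. Discussions and Possible Extensions

### 5.1. Comparison with the original proof

The proof in [5] has five stages:

1. It generates the subsequences of $s\circ Y$ by concatenation and identifies those generated twice.
2. It writes these as a union of overlapping sets indexed by $L(s,Y)$.
3. It applies the inclusion-exclusion principle to this union.
4. It determines the intersection of these sets of sequences for every $K$.
5. It splits each intersection into disjoint parts and counts them.

Here, the only fact used about subsequences is Property 1. It solves the counting problem on its own, through (1) and (2), with no covering and no intersection of sets of sequences. The remaining work is due to the signs in the statement, and it is done by pairing sets of integers. This pairing is a relative of inclusion-exclusion, but it holds for an arbitrary function $g$ and needs no knowledge of what is being counted. For this reason, it applies unchanged to two sequences.

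### 5.2. Common subsequences of two sequences

Let $\Phi_{\le j}(s_1,s_2)$ be the number of elements of $\phi(s_1)\cap\phi(s_2)$ of norm at most $j$.

**Theorem 2 (Common subsequences with a maximum norm, stated in [5]).** *For all sequences $s_1,s_2$, every non-empty itemset $Y$ and every $j\in\mathbb N\cup\{\infty\}$,*

$$\Phi_{\le j}(s_1\circ Y,s_2)=\Phi_{\le j}(s_1,s_2)+A-R,$$

*where, with $K$ and $K'$ ranging over the non-empty subsets of $L(s_1,Y)$ and $L(s_2,Y)$ respectively,*

$$A=\sum_{K'}(-1)^{|K'|+1}\sum_{k=1}^j\Phi_{\le j-k}\big(s_1,s_2^{\min K'-1}\big)\binom{|s_2[K']\cap Y|}{k},$$

$$R=\sum_{K,K'}(-1)^{|K|+|K'|}\sum_{k=1}^j\Phi_{\le j-k}\big(s_1^{\min K-1},s_2^{\min K'-1}\big)\binom{|s_1[K]\cap s_2[K']\cap Y|}{k}.$$

*Proof.* Property 1, applied to both sequences, gives $\Phi_{\le j}(s_1,s_2)=1+\sum_{Z\ne\emptyset}\Phi_{\le j-|Z|}(s_1/Z,s_2/Z)$. Subtracting as in (2), we find that appending $Y$ to $s_1$ increases this number by

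$$\sum_{\emptyset\ne Z\subseteq Y}\Phi_{\le j-|Z|}(s_1,s_2/Z)\;-\sum_{\emptyset\ne Z\subseteq Y}\Phi_{\le j-|Z|}(s_1/Z,s_2/Z).$$

Apply Property 2 to $s_2/Z$ in the first sum, and to $s_1/Z$ and then $s_2/Z$ in the second. Now $Z$ ranges over the non-empty subsets of $s_2[K']\cap Y$ in the first sum, and of $s_1[K]\cap s_2[K']\cap Y$ in the second. Grouping by $k=|Z|$ gives $A$ and $R$. □

### 5.3. Complexity analysis

Recurrence (2) can be evaluated directly. Let $M\ge1$ be the maximum norm, let $T$ bound the size of the itemsets of $s$, and put $N=\sum_{k=1}^M\binom Tk$. Read $s$ from left to right, storing the last position of each itemset $Z$ of size at most $M$ contained in the part read so far. All the values $\Phi_{\le j}(s^i)$ with $j\le M$ are then obtained in $O(|s|\,M\,N)$ arithmetic and dictionary operations. This bound does not involve the maximum size $P$ of the position sets, whereas the bound in [5] has a factor $2^P$.

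Neither form of the correction term is always the shorter one. If $s$ lists all the non-empty subsets of $Y$ by non-increasing size, every position lies in $L(s,Y)$. The alternating form then runs over $2^{2^{|Y|}-1}-1$ sets $K$, while (3) has only $2^{|Y|}-1$ terms. If instead $Y$ is large and $L(s,Y)$ is small, the binomial coefficients of the alternating form avoid listing the subsets of $Y$.

## 6. Conclusion

The counting theorem behind NUSSampling is the last-letter recurrence for words, applied to each subset of the appended itemset and then expanded as an alternating sum. This view proves the theorem in full from one partition and one pairing. It also gives a correction term without signs, a proof of the formula for common subsequences, and a direct uniform draw. We have not measured running times, and an experimental comparison of the two forms of the correction term remains to be done.
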